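# FINITE-SAMPLE ACCURACY OF EXHAUSTIVE SEARCH SPLITS IN CLASSIFICATION TREES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Loh and Shih (1997) proved that the split point found by exhaustive search with the Gini index is consistent, and obtained its rate for certain classes with disjoint supports. This article determines its accuracy for every pair of distinct continuous class distributions and every sample size, in their setting of two classes with equal priors and equal sample sizes. The probability that some empirically best split misses the population split by more than a small tolerance, or reverses its class labels, is bounded above and below by one explicit sum. The bounds differ only by absolute constants in the probability and the sample size, and by a factor of two in the tolerance. When the best impurity decrease is bounded away from zero, exhaustive search is also minimax, up to constants, for every nondecreasing margin function lying below a small multiple of the identity.

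*Key words and phrases:* Decision trees, end-cut preference, Gini index, minimax bound, rate of convergence.

## 1. Introduction

A classification tree is read through its split points, so it matters how far they can be trusted. Consider one ordered predictor and two equally likely classes with distribution functions $F_1$ and $F_2$. With $\bar F=(F_1+F_2)/2$, a split at $x$ lowers the Gini impurity by

$$\Delta(x)=\frac{[F_1(x)-F_2(x)]^2}{16\bar F(x)[1-\bar F(x)]}. \tag{1}$$

Exhaustive search, as in CART (Breiman, Friedman, Olshen and Stone (1984)), maximizes the sample version of (1).

Loh and Shih (1997, Section 5) showed that the result converges almost surely to the maximizer $x_e$ of $\Delta$ when this is unique. For reflected power densities with disjoint supports they found the rate $n^{-1/p}$, which they compared with the root-$n$ rate of their QUEST split. They left the general rate open.

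Later work, mostly on regression and change-point models, has treated several regimes.

- For smooth models, Bühlmann and Yu (2002) and Banerjee and McKeague (2007) obtained the cube-root rate. Merkl and Mohammadi (2007) gave cube-root minimax bounds for a related threshold.
- Yu and Zhao (2013) allowed the predictor density to vanish or diverge at a jump. Yu (2019) related the limit law under misspecification to the local decay of the criterion.
- Song, Banerjee and Kosorok (2016) studied sequences of models lying between a smooth curve and a jump.
- Dümbgen (1991) and Verzelen, Fromont, Lerasle and Reynaud-Bouret (2023) treated small jumps, for which an iterated logarithm enters the signal strength required.
- Cattaneo, Klusowski and Tian (2022) quantified the tendency to split near the ends of the data when there is no signal.

Two difficulties remain.

1. *Dependence on shape.* Each of these results prescribes a form for the signal. The peeling method (van der Vaart and Wellner (1996), Section 3.2) is more general, but it gives only upper bounds.
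2. *Dependence on the distribution.* A limit theorem for fixed $F_1,F_2$ does not say how large $n$ must be. The answer changes when the signal is weak, the best split is unbalanced, or a distant split is nearly as good.

This article removes both difficulties. Theorem 1 gives matching upper and lower bounds, with absolute constants, for the error probability at each continuous pair $F_1\ne F_2$. It assumes neither densities, nor a local shape, nor a unique maximizer. To our knowledge, no such characterization was available. It yields the required sample size, and a necessary and sufficient condition for each polynomial rate. Theorem 2 shows that, for signals bounded away from zero, the corresponding sum also limits the worst-case accuracy of every other rule.

Section 2 states the main theorem, and Sections 3 and 4 prove its two halves. Section 5 considers other rules, and Section 6 gives two examples.

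Throughout, $F_1$ and $F_2$ are continuous and distinct, with probability measures $P_1$ and $P_2$. We observe independent samples of size $n$ from each, with empirical distribution functions $\hat F_1$ and $\hat F_2$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

## 2. Accuracy of Split Points

### 2.1. Stumps and cells

It is convenient to work with a signed square root of (1). For $z\in[0,1]^2$ and $\bar z=(z_1+z_2)/2$, put

$$\Phi(z)=\frac{z_1-z_2}{2\sqrt{\bar z(1-\bar z)}},$$

with $\Phi=0$ when $\bar z\in\{0,1\}$. Let $g=\Phi(F_1,F_2)$ and $\hat g=\Phi(\hat F_1,\hat F_2)$, so that $\Delta=g^2/4$. Write $u=\bar F$ and $v=u(1-u)$. Since $|z_1-z_2|\le2\min(\bar z,1-\bar z)$,

$$\Phi(z)^2\le\frac{\min(\bar z,1-\bar z)}{\max(\bar z,1-\bar z)}. \tag{2}$$

Hence $|g|\le2\sqrt v$, and $|g|$ attains a maximum $\gamma\in(0,1]$. Fix any maximizer $x_e$ and number the classes so that $g(x_e)=\gamma$.

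Exhaustive search uses only the order of the data. We therefore measure position by

$$t=\operatorname{logit}\bar F(x)-\operatorname{logit}\bar F(x_e).$$

Intervals on which $\bar F$ is constant almost surely contain no data, so all the functions above may be regarded as functions of $t\in\mathbb R$. In this coordinate

$$u'=v,\qquad |(\log v)'|\le1. \tag{3}$$

We write $v_0=v(0)$. If $\bar F$ has a positive derivative at $x_e$, then $t$ is asymptotically proportional to $x-x_e$.

A *stump* is a pair $\omega=(t,\sigma)$. Here $\sigma=+1$ assigns the left node to class 1, and $\sigma=-1$ reverses the labels. Exhaustive search maximizes the score $\sigma\hat g(t)$, and its target is $(0,+1)$. Define the *gap* and the *distance* of a stump by

$$\delta(\omega)=\gamma-\sigma g(t),\qquad 
\rho(\omega)=\begin{cases}\min(|t|,1),&\sigma=+1,\\ 1,&\sigma=-1.\end{cases}$$

The error $R_n$ is the supremum of $\rho(\omega)$ over all stumps that maximize the score.

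Given a tolerance $0<r<1$, we group the competitors of the target into compact *cells* of two kinds.

1. The *near cells* are $\{(t,+1):2^kr\le|t|\le\min(2^{k+1}r,1)\}$, for integers $k\ge0$ with $2^kr<1$.
2. The *remote cells* are the nonempty sets $\{(t,\sigma):i\le t\le i+1,\ v(t)\ge\gamma^2/64\}$. There is one for each sign $\sigma$ and integer $i$, except that $i=-1,0$ are omitted when $\sigma=+1$.

Because $v(t)\asymp\exp\{-|t+\operatorname{logit}u(0)|\}$, the number of remote cells is of order $\log(2/\gamma)$. For a cell $Q$, let

$$h(Q)=\min_{\omega\in Q}\frac{\delta(\omega)^2}{\rho(\omega)},\qquad\text{and set}\qquad S(n,r)=\sum_Qe^{-nh(Q)}. \tag{4}$$

### 2.2. Error probability

The sum (4) has the form of a union bound over cells. The main result says that, up to constants, this bound is never wasteful.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all continuous $F_1\ne F_2$, all $n\ge1$ and all $0<r\le1/20$,*

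$$c\min\{1,S(Cn,2r)\}\ \le\ P(R_n>r)\ \le\ C\,S(cn,r). \tag{5}$$

Any convention that picks one maximizer, such as the midpoint rule, inherits the upper bound. The proof shows that it also obeys the lower bound after $e^{-2nrv_0}$ is subtracted from the left side. Some such allowance is needed, because $x_e$ is always among the maximizers when it separates the classes perfectly.

If $\Delta$ has a unique maximizer, every $h(Q)$ is positive. The consistency theorem of Loh and Shih then follows from (5) and the Borel–Cantelli lemma.

To convert (5) into a sample size, arrange the numbers $h(Q)$ as $h_{(1)}\le h_{(2)}\le\cdots$ and put

$$N(r,\alpha)=\max_i\frac{\log(i/\alpha)}{h_{(i)}}.$$

**Corollary 1.** *Let $r\le1/20$ and $0<\alpha\le\alpha_0$, where $\alpha_0$ is an absolute constant. For $P(R_n>r)\le\alpha$, it is sufficient that $n\ge CN(r,\alpha)$ and necessary that $n\ge cN(2r,\alpha)$.*

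**Proof.** Take $c<1$ and $C$ from (5). If $cn\ge2N(r,\alpha)$, the upper bound is at most $C\sum_i(\alpha/i)^2$, which is at most $\alpha$ for small $\alpha$. Conversely, suppose $P(R_n>r)\le\alpha\le c^2$. Then the cells at tolerance $2r$ satisfy $c\,i\exp(-Cnh_{(i)})\le\alpha$ for every $i$. Hence $Cnh_{(i)}\ge\frac12\log(i/\alpha)$. ∎

The familiar sufficient condition for a polynomial rate is also necessary. The case $b=2$ below is the cube-root rate.

**Corollary 2.** *Fix $F_1,F_2$ and $b\ge1$. Then $R_n=O_P(n^{-1/(2b-1)})$ if and only if there is $A>0$ such that $\delta(\omega)\ge A\rho(\omega)^b$ for all $\omega$.*

**Proof.** Under the stated condition, the choice $r=Bn^{-1/(2b-1)}$ gives

$$S(cn,r)\le\sum_{k\ge0}\exp\{-cA^2(2^kB)^{2b-1}\}+o(1),$$

and the series tends to zero as $B\to\infty$.

If the condition fails, there are stumps whose gaps and distances satisfy $\delta_i/\rho_i^b\to0$. Choose integers $n_i$ with $n_i\delta_i^2/\rho_i\le1$ and $n_i\rho_i^{2b-1}\to\infty$. A stump with $v<\gamma^2/64$ has gap at least $3\gamma/4$. So for large $i$ the $i$th stump lies in a cell at tolerance $\rho_i/10$. By (5), $P(R_{n_i}>\rho_i/20)$ stays away from zero, which excludes the rate. ∎

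## 3. Upper Bound

### 3.1. Fluctuations of the score

Write $w=\bar z(1-\bar z)$. The partial derivatives of $\Phi$ are $(1-\psi)/(2\sqrt w)$ and $-(1+\psi)/(2\sqrt w)$, where $\psi=(z_1-z_2)(1-2\bar z)/(4w)$. The bound on $|z_1-z_2|$ preceding (2) gives $|\psi|\le1/2$ and $|z_1-z_2|\le4w$. Therefore

$$\frac1{4\sqrt w}\le\partial_1\Phi\le\frac3{4\sqrt w},\qquad \frac1{4\sqrt w}\le-\partial_2\Phi\le\frac3{4\sqrt w},\qquad \|\nabla^2\Phi\|\le Cw^{-3/2}. \tag{6}$$

These bounds hold on the whole square apart from two corners, and this is why the constants in Theorem 1 are absolute.

We also need a standard inequality. Let $\hat P$ be the empirical measure of $n$ observations from a continuous law $P_*$. If $A$ is an interval with $P_*(A)\le q$, and $0<y\le q$, then

$$\Pr\Big\{\sup_{A'}|\hat P(A')-P_*(A')|\ge y\Big\}\le Ce^{-cny^2/q}, \tag{7}$$

where $A'$ ranges over the subintervals of $A$. To see this, apply Bernstein's inequality to the number of observations in $A$. Outside an event of the stated probability, this number is within $ny/2$ of its mean, and so is at most $2nq$. Then condition on it and apply the Dvoretzky–Kiefer–Wolfowitz inequality (Massart (1990)) inside $A$. That inequality bounds by $2e^{-2k\epsilon^2}$ the probability that the empirical distribution function of $k$ observations errs anywhere by more than $\epsilon$.

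A *perturbation* is a pair $\phi=(\phi_1,\phi_2)$ of bounded functions such that $dF_j^*=(1+\phi_j)\,dF_j$ defines probability distributions. It is *mild* if $|\phi_j|\le1/2$ for both classes. Write $g^*=\Phi(F_1^*,F_2^*)$, and let $P^*$ be the law of samples drawn from the $F_j^*$. The coordinate $t$ and the function $v$ always refer to the original distributions.

**Lemma 1.** *Consider a mild perturbation, possibly zero, and let $Z=\hat g-g^*$. For $a\in\mathbb R$ and $0<\tau\le1$,*

$$P^*\Big\{\sup_{|t-a|\le1}|Z(t)|\ge\zeta\Big\}\le Ce^{-cn\zeta^2}\qquad\text{if }0\le\zeta\le\sqrt{v(a)}, \tag{8}$$

$$P^*\Big\{\sup_{|t-a|\le\tau}|Z(t)-Z(a)|\ge\zeta\Big\}\le Ce^{-cn\zeta^2/\tau}\qquad\text{if }0\le\zeta\le\tau\sqrt{v(a)}. \tag{9}$$

**Proof.** Write $v=v(a)$. Let $E$ be the supremum of $|\hat F_j-F_j^*|$ over both classes and $|t-a|\le1$. Let $E'$ be the supremum of the absolute increments of $\hat F_j-F_j^*$ between $a$ and $t$, for $|t-a|\le\tau$.

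By (3), one of the half-lines $(-\infty,a+1]$ and $[a-1,\infty)$ has mass at most $Cv$ in each class, and $[a-\tau,a+\tau]$ has mass at most $C\tau v$. So (7) gives

$$P^*(E\ge y)\le Ce^{-cny^2/v}\quad(y\le v),\qquad P^*(E'\ge y)\le Ce^{-cny^2/(\tau v)}\quad(y\le\tau v).$$

Suppose that $E\le\epsilon v$, where $\epsilon$ is a small absolute constant. For $|t-a|\le1$ we then have $w\ge cv$ on the triangle with vertices $F^*(a)$, $F^*(t)$ and $\hat F(t)$. By (6), $|Z(t)|\le CE/\sqrt v$. This is less than $\zeta$ when $E<\epsilon\zeta\sqrt v$, which proves (8).

For $|t-a|\le\tau$, (6) also gives

$$\big|Z(t)-\nabla\Phi(F^*(a))\cdot\{\hat F(t)-F^*(t)\}\big|\le Cv^{-3/2}E(\tau v+E).$$

Subtracting the same expansion at $a$ yields

$$|Z(t)-Z(a)|\le C\{v^{-1/2}E'+\tau v^{-1/2}E+v^{-3/2}E^2\}.$$

Since $\zeta\le\tau\sqrt v$, the right side is less than $\zeta$ when $E'<\epsilon\zeta\sqrt v$ and $E<\epsilon\zeta\sqrt{v/\tau}$. The latter condition implies $E\le\epsilon v$. Each condition fails with probability at most $Ce^{-cn\zeta^2/\tau}$, which proves (9). ∎

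### 3.2. Summation over cells

If $R_n>r$, some stump with $\rho>r$ scores at least $\hat g(0)$. That stump lies in a cell or has $v(t)<\gamma^2/64$. Let $D$ denote the smallest gap in a cell $Q$.

Suppose that $Q$ is near, with outer radius $\tau$. Then $D^2\ge\tau h(Q)/2$, and $D\le C\tau\sqrt{v_0}$ by (3) and (6). A stump in $Q$ can reach the score $\hat g(0)$ only if $Z(t)-Z(0)\ge D$. By (9) with $\zeta=cD$, this has probability at most $Ce^{-cnh(Q)}$.

Suppose that $Q$ is remote. Then $D^2=h(Q)$, and $D\le2\gamma\le16\sqrt v$ both on $Q$ and at $0$. Reaching $\hat g(0)$ requires $|Z|\ge D/2$ somewhere on $Q$ or at $0$. By (8) with $\zeta=D/16$, the same bound holds.

Finally, suppose that $v(t)<\gamma^2/64$, so that $\min(u,1-u)<\gamma^2/32$. Each of these two tails has mass at most $\gamma^2/16$ in each class. By (2), $|\hat g(t)|\ge\gamma/2$ requires one tail to hold a fraction $\gamma^2/8$ of the pooled sample. By (7), this has probability at most $Ce^{-cn\gamma^2}$. By (8), so does the event $\hat g(0)\le\gamma/2$. A cell containing $(0,-1)$ has $h(Q)\le4\gamma^2$, so these two terms are absorbed in $CS(cn,r)$.

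Adding the three contributions proves the upper bound in (5).

## 4. Lower Bound

### 4.1. Perturbations

We show that a cell can be made to beat the target by a small change in one class distribution, and that the changes for different cells are nearly orthogonal. The following lemma then adds up their contributions. It is a weighted form of the second moment method for likelihood ratios (see Ingster and Suslina (2003)).

Give perturbations the inner product $\langle\phi,\phi'\rangle=\sum_j\int\phi_j\phi_j'\,dF_j$.

**Lemma 2.** *Let $\phi^{(k)}$ be finitely many nonzero perturbations, and let $\theta_{kl}$ be the absolute cosine of the angle between $\phi^{(k)}$ and $\phi^{(l)}$. Suppose that $\sum_l\theta_{kl}\le B$ for every $k$. If an event $G$ has probability at least $1/2$ under each perturbation, then*

$$P(G)\ge\frac{\mu}{4(\mu+B)},\qquad\text{where }\ \mu=\sum_k\exp(-n\|\phi^{(k)}\|^2).$$

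**Proof.** Let $L_k$ be the likelihood ratio of the two samples and let $\chi_k=n\|\phi^{(k)}\|^2$. Independence and convexity give

$$\mathrm E L_kL_l\le\exp(n\langle\phi^{(k)},\phi^{(l)}\rangle)\le1+\theta_{kl}e^{(\chi_k+\chi_l)/2}.$$

Thus $Y=\sum_ke^{-\chi_k}L_k$ satisfies

$$\mathrm EY^2\le\mu^2+\sum_{k,l}\theta_{kl}\,\frac{e^{-\chi_k}+e^{-\chi_l}}2\le\mu^2+B\mu.$$

Since $\mathrm E(Y1_G)\ge\mu/2$, the Cauchy–Schwarz inequality completes the proof. ∎

Let $W=[-r,r]$. Let $G$ be the event that no stump in $W\times\{+1\}$ maximizes the score, and let $G_0$ be the event that $W$ contains no observation. On $G_0$, the function $\hat g$ is constant in a neighborhood of $W$. So both events imply $R_n>r$, and it suffices to bound $\Pi=P(G\cup G_0)$ from below.

By (3), $P_1(W)+P_2(W)$ lies between $2rv_0$ and $8rv_0$. Hence

$$e^{-16nrv_0}\le P(G_0)\le e^{-2nrv_0}. \tag{10}$$

The second inequality gives the remark after Theorem 1 about a single maximizer.

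From now on, cells are taken at tolerance $2r$, and each is represented by a stump attaining the minimum in (4). Call a family of cells *controlled* if

$$\Pi\ge c\min\Big\{1,\sum e^{-Cnh(Q)}\Big\},$$

where the sum is over the family. A union of an absolutely bounded number of controlled families is controlled. We must show that the family of all cells is controlled.

We use a large absolute constant $M$ and a small absolute constant $\eta$. By (10), we may assume that

$$nrv_0\ge M^2/\eta^2, \tag{11}$$

since otherwise $\Pi\ge c$. For a stump $\omega=(t,\sigma)$ with gap $\delta$ and distance $\rho\ge2r$, put

$$\beta=\delta+M\sqrt{\rho/n}.$$

Say that a mild perturbation *promotes* $\omega$ if it raises $\sigma g(t)-g(s)$ by at least $\beta$ for every $s\in W$, and $\|\phi\|^2\le C\beta^2/\rho$.

If $\phi$ promotes $\omega$ and $nv(t)\ge M^2$, then

$$P^*(G)\ge1/2,\qquad \exp(-n\|\phi\|^2)\ge c\exp(-Cn\delta^2/\rho). \tag{12}$$

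The second inequality is immediate. For the first, note that $\sigma g^*(t)-g^*(s)\ge M\sqrt{\rho/n}$ on $W$. Take $\zeta=(M/2)\sqrt{\rho/n}$. If $\sigma=+1$ and $|t|\le1$, apply (9) with $a=0$ and $\tau=\rho$. Otherwise apply (8) at $0$ and at $t$. For large $M$, with probability at least $1/2$, the score of $\omega$ strictly exceeds $\hat g(s)$ for all $s\in W$. This fixes $M$.

Two facts will be used to build promoting perturbations. First, suppose that a mild perturbation affects only class $j$ and changes $F_j(s)$ by $y$. Along the way, $w$ stays between $v(s)/4$ and $9v(s)/4$. By (6),

$$g^*(s)-g(s)=(-1)^{j-1}\frac{\vartheta y}{\sqrt{v(s)}}\qquad\text{for some }\vartheta\in[1/6,3/2]. \tag{13}$$

Second, suppose that $|g(a)|\le3/4$. The identity $\sum_jF_j(1-F_j)=2v(1-g^2)$ provides a class $j$ with

$$V=F_j(a)\{1-F_j(a)\}\ge7v(a)/16.$$

A *crossing of size $y$ at $a$* perturbs this class alone, by $\phi_j(s)=\pm y\{1(s\le a)-F_j(a)\}/V$. It has $|\phi_j|\le y/V$ and $\|\phi\|^2=y^2/V$. It changes $F_j(s)$ by $\pm yK(a,s)/V$, where

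$$0\le K(a,s)=F_j(a\wedge s)\{1-F_j(a\vee s)\}\le4\sqrt{v(a)v(s)}\,e^{-|a-s|/2}. \tag{14}$$

The last inequality follows from $F_j\le2u$, $1-F_j\le2(1-u)$ and the definition of the logit.

### 4.2. Reversed labels

Let $\omega=(t,-1)$ with $nv(t)\ge M^2$. We claim that

$$\Pi\ge ce^{-Cn\delta^2}. \tag{15}$$

If $\delta\ge\eta\sqrt{v_0}$, this follows from (10). So assume that $\delta<\eta\sqrt{v_0}$.

We first check that $\gamma\le3/4$. By (2), $g^2>1/3$ implies $v>3/16$, and hence $|F_1-F_2|>1/2$. The oscillation of $F_1-F_2$ is at most 1, so this cannot happen with both signs. Thus $\gamma>3/4$ would give $\delta>3/4-1/\sqrt3>1/6$, which is impossible for small $\eta$.

Take a crossing of size $y=20\beta\sqrt{v_0}$ at $0$, with the sign that lowers $g$. By (11), $\beta\le2\eta\sqrt{v_0}$, so the crossing is mild for small $\eta$. For $s\in W$,

$$|K(0,s)-V|\le|F_j(s)-F_j(0)|\le4rv_0\le V/2.$$

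By (13), $g$ falls by at least $\beta$ on $W$, and it rises nowhere. Also $\|\phi\|^2\le C\beta^2$. So the crossing promotes $\omega$, and (15) follows from (12) and Lemma 2 with a single perturbation.

Taking $t=0$ in (15) gives

$$\Pi\ge ce^{-Cn\gamma^2}. \tag{16}$$

We may therefore assume, in addition to (11), that

$$n\gamma^2\ge M^2/\eta^2. \tag{17}$$

For $\eta\le1/8$, every stump in every cell now has $nv(t)\ge M^2$. In particular, each single cell with reversed labels is controlled.

### 4.3. Correct labels

Call a representative $(t,+1)$ *close in score* if $\delta\le\eta\min(\rho\sqrt{v_0},\gamma)$. Any other representative with $\sigma=+1$ has

$$h(Q)\ge\eta^2\min(\rho v_0,\gamma^2/\rho).$$

A single remote cell of this kind is controlled by (10) and (16). For the near cells of this kind, the dyadic spacing gives

$$\sum e^{-Cnh(Q)}\le\sum_{k\ge1}\exp(-C\eta^22^knrv_0)+\sum_{k\ge0}\exp(-C\eta^22^{k-1}n\gamma^2).$$

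By (11) and (17), each series is at most a constant times its first term. For large $C$, (10) and (16) show that this family is controlled.

Now let $(t,+1)$ be close in score. Then $g(t)>0$. Using (11), (17) and the definition of the cells, we get

$$\beta\le16\eta\rho\sqrt{\min\{v_0,v(t)\}}. \tag{18}$$

We describe the perturbation for $t>0$. The case $t<0$ follows by reflecting the axis and exchanging the classes. Put

$$I_-=(-\infty,-r],\qquad I=(r,t],\qquad I_+=(t,\infty).$$

Because $g(0)$ and $g(t)$ are positive,

$$P_1(I_-)\ge u(0)-4rv_0\ge v_0/2,\qquad P_2(I_+)\ge1-u(t)\ge v(t).$$

The interval $I$ has length at least $\rho/2$. Applying (3) to its first and last $\rho/2$ units shows that some class $j$ has

$$P_j(I)\ge\rho\max\{v_0,v(t)\}/6.$$

To *move* mass $y$ of class $j$ from a set $A$ to a disjoint set $A'$, use $\phi_j=y\{1_{A'}/P_j(A')-1_A/P_j(A)\}$. There are two cases.

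1. If $j=1$, move mass $y=20\beta\sqrt{v_0}$ from $I_-$ to $I$. Then $F_1$ falls by $y$ on $W$ and is unchanged at $t$.
2. If $j=2$, move mass $y=20\beta\sqrt{v(t)}$ from $I$ to $I_+$. Then $F_2$ falls by $y$ at $t$ and is unchanged on $W$.

In either case, (18) and the mass bounds give $|\phi_j|\le C\eta$ and $\|\phi\|^2\le C\beta^2/\rho$. For small $\eta$, (13) shows that the perturbation promotes the stump. By (12) and Lemma 2, its cell is controlled. Every single remote cell has now been shown to be controlled.

For the near cells we need the angles as well. Here $v(t)\asymp v_0$ and $P_j(I)\asymp\rho v_0$, so

$$\int|\phi_j|\,dF_j=2y,\qquad \sup|\phi_j|\le\frac{Cy}{\rho v_0},\qquad \|\phi\|^2\ge\frac{cy^2}{\rho v_0}.$$

Consider the $k$th and $l$th near cells, with $k\le l$. Bound the inner product by the absolute integral of the first perturbation times the supremum of the second. This gives

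$$\theta_{kl}\le C\sqrt{\rho_k/\rho_l}\le C2^{-(l-k)/2}.$$

The row sums are bounded, so (12) and Lemma 2 control these cells together. Hence the family of all near cells is controlled.

### 4.4. Many remote cells

If $\gamma>3/4$, the number of remote cells is bounded and the proof is complete. Suppose that $\gamma\le3/4$, and let $T$ be a large absolute constant. All but a bounded number of remote representatives satisfy

$$|t|\ge T,\qquad v(t)\ge\gamma^2/\eta^2, \tag{19}$$

because $\{t:\gamma^2/64\le v(t)\le\gamma^2/\eta^2\}$ consists of at most two intervals of bounded length. It remains to control the cells satisfying (19).

For such a representative, (17) gives $\beta\le3\gamma\le3\eta\sqrt{v(t)}$. A crossing of size $20\beta\sqrt{v(t)}$ at $t$ is therefore mild, and it has $\|\phi\|^2\le C\beta^2$. Choose its sign to raise $\sigma g(t)$. By (13), the rise is at least $20\beta/6$. By (13) and (14), $g$ changes on $W$ by at most $C\beta e^{-T/2}$, which is at most $\beta$ for large $T$. So the crossing promotes the stump.

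Crossings in different classes are orthogonal. For crossings in the same class at $t_k$ and $t_l$, (14) gives

$$\theta_{kl}=\frac{K(t_k,t_l)}{\sqrt{V_kV_l}}\le10e^{-|t_k-t_l|/2}.$$

Each unit interval contains a bounded number of representatives, so the row sums are bounded. By (12) and Lemma 2, these cells are controlled. This proves Theorem 1. ∎

## 5. Comparison with Other Rules

We now ask whether another rule could avoid the sum in (5). Put $\kappa=1/2500$. A *margin function* is a nondecreasing function $m$ on $[0,1]$ with $m(0)=0$ and $0<m(\tau)\le\kappa\tau$ for $\tau>0$. A linear upper bound is unavoidable, since $\delta\le C\rho$ always holds by (3) and (6).

Let $\mathcal F(m)$ consist of the continuous pairs with $\gamma\ge\kappa$ and $\delta(\omega)\ge m(\rho(\omega))$ for all $\omega$. Define

$$S_m(n,r)=\sum_{k\ge0:\ 2^kr\le1}\exp\Big\{-\frac{n\,m(2^kr)^2}{2^kr}\Big\}.$$

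Exhaustive search does not use $m$, yet it is minimax over each of these families, up to constants in the probability, the sample size and the tolerance.

**Theorem 2.** *For every margin function $m$, every $n\ge1$ and every $0<r\le1/20$,*

$$\sup_{\mathcal F(m)}P(R_n>r)\le CS_m(cn,r).$$

*Every rule that selects a stump $\tilde\omega$ from the data, even with knowledge of $m$, satisfies*

$$\sup_{\mathcal F(m)}P\{\rho(\tilde\omega)>r\}\ge c\min\{1,S_m(Cn,5^5r)\}.$$

**Proof.** The $k$th near cell has $h(Q)\ge m(2^kr)^2/(2^{k+1}r)$. Since $\gamma\ge\kappa$, there is a bounded number of remote cells. Each has $h(Q)\ge m(1)^2$, so they are absorbed by the last term of $S_m$. The first assertion now follows from Theorem 1.

For the second assertion we construct distributions on $[0,1]$ with $\bar F(x)=x$. Set $m(\tau)=\kappa$ for $\tau>1$, and let $a_k=m(5^{3-k})$ for $k\ge0$.

Call $[0,1]$ the interval of level 0. The second and fourth closed fifths of an interval of level $k$ are its two *children*, and they have level $k+1$. In every interval, mark one child as favored. To an interval of level $k$ attach the continuous function that

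- vanishes at its endpoints and outside it,
- equals $2a_k$ on the favored child and $a_k$ on the other child, and
- is linear on each of the three remaining fifths.

Let $g$ be the sum of all these functions. Their slopes are at most $10\cdot5^ka_k\le1/2$ in absolute value and are carried by disjoint sets. So $g$ is $\frac12$-Lipschitz.

If a function is $L$-Lipschitz and vanishes at 0 and 1, the product rule shows that its product with $\sqrt{x(1-x)}$ is also $L$-Lipschitz. Hence, with $d(x)=\sqrt{x(1-x)}\,g(x)$, the functions

$$F_1(x)=x+d(x),\qquad F_2(x)=x-d(x)$$

are distribution functions with densities in $[1/2,3/2]$, and $\Phi(F_1,F_2)=g$.

Let $I_0\supset I_1\supset\cdots$ be the chain of favored intervals starting from $[0,1]$. Its common point $x_e$ lies in $[1/5,4/5]$ and maximizes $g$, with $\gamma=2\sum_ka_k\ge2\kappa$. A point $x\in I_k\setminus I_{k+1}$ lies either in the other child of $I_k$ or in no interval of level $k+1$. Its gap is therefore at least

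$$\min(a_k,2a_{k+1})\ge m(5^{2-k}).$$

Its distance is at most $25|x-x_e|\le5^{2-k}$. Stumps with reversed labels have gap at least $\gamma\ge m(1)$, since $g\ge0$. So the pair belongs to $\mathcal F(m)$, whichever children are favored.

Fix one marking as the base. Obtain the $k$th alternative by exchanging the marks of the two children of $I_k$. This changes $d$ by a function supported on $I_k$, with Lipschitz constant at most $10\cdot5^ka_k$ and with absolute value at least $2a_k/5$ on the children. The corresponding perturbations are supported on $I_k$ and satisfy

$$\sup|\phi_j^{(k)}|\le C5^ka_k,\qquad \|\phi^{(k)}\|^2\asymp5^ka_k^2.$$

It follows that $\theta_{kl}\le C5^{-|k-l|/2}$.

The maximizers under the base and the $k$th alternative are at least $5^{-k-1}$ apart. On the other hand, $\rho\le r$ implies $|x-x_e|\le r/4$. So if $5^{-k}\ge5r$, no stump is within tolerance of both.

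We may assume that the rule errs with probability at most $1/2$ throughout $\mathcal F(m)$. The event that it misses the base target then has probability at least $1/2$ under each of these alternatives. By Lemma 2, its probability under the base is at least

$$c\min\Big\{1,\sum_{k:\ 5^{-k}\ge5r}\exp(-Cn5^ka_k^2)\Big\}.$$

Finally, for each $\tau=2^i5^5r\le1$ with $i\ge0$, choose $k$ with $5^{3-k}\le\tau<5^{4-k}$. Then $5^{-k}\ge5r$ and $5^ka_k^2\le625\,m(\tau)^2/\tau$. Each $k$ is chosen at most three times, and the result follows. ∎

## 6. Two Examples

### 6.1. Overlapping power distributions

For $p>0$, $0\le q\le p$ and $0<\lambda\le1$, consider the densities

$$f_1(x)=f_2(-x)=\tfrac p2|x|^{p-1}\{1-\lambda\operatorname{sgn}(x)|x|^q\},\qquad |x|<1.$$

Up to the names of the classes, $q=0$ and $\lambda=1$ give the example of Loh and Shih. Put $b=1+q/p\in[1,2]$ and $y=|x|^p=\tanh(|t|/2)$. Integration gives

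$$g=\gamma\,\frac{1-y^b}{\sqrt{1-y^2}},\qquad \gamma=\lambda/b.$$

Since $1-y^b\le g/\gamma\le\sqrt{1-y^b}$, every stump has $\delta\asymp\lambda\rho^b$. By Theorem 1, for $r\le1/20$ the probability $P(R_n>r)$ lies between two expressions of the form

$$c_1\min\Big\{1,\ \exp(-c_2n\lambda^2r^{2b-1})+\log(2/\lambda)\exp(-c_2n\lambda^2)\Big\}.$$

The constants do not depend on $n$, $r$, $p$, $q$ or $\lambda$. For small $\alpha$, the required sample size is therefore of order

$$\lambda^{-2}\big\{r^{-(2b-1)}\log(1/\alpha)+\log\log(16/\lambda)\big\}.$$

The second term is the cost of end cuts. Once $n\lambda^2/\log\log(16/\lambda)\to\infty$, the error on the original scale has order $(n\lambda^2)^{-1/(p+2q)}$ for fixed $p$ and $q$, and no smaller order. Table 1 lists some special cases.

Table 1. Order of the error on the original scale.

| Case | Parameters | Order |
|---|---|---|
| Disjoint supports | $q=0,\ \lambda=1$ | $n^{-1/p}$ |
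| Jump | $p=1,\ q=0$ | $(n\lambda^2)^{-1}$ |
| Smooth crossing | $p=q=1$ | $(n\lambda^2)^{-1/3}$ |

For fixed $\lambda$, the order is smaller than the root-$n$ order of QUEST exactly when $p+2q<2$. This extends the condition $p<2$ of Loh and Shih.

### 6.2. Competition at every scale

The near cells cannot be replaced by the single most dangerous one, even when $\gamma\ge\kappa$. For small $r$, compare the margin functions

$$m_1(\tau)=\kappa\tau,\qquad m_2(\tau)=\kappa\min(\tau,\sqrt{r\tau}).$$

In both cases the largest term of $S_m(n,r)$ is $\exp(-n\kappa^2r)$. For $m_1$ the remaining terms decay rapidly. For $m_2$ they are all equal, and their number is of order $\log(1/r)$. By Theorem 2, the minimax sample sizes for small $\alpha$ have the orders

$$r^{-1}\log(1/\alpha)\qquad\text{and}\qquad r^{-1}\{\log(1/\alpha)+\log\log(1/r)\},$$

respectively. Here the iterated logarithm has nothing to do with end cuts, and no rule can remove it.

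## 7. Conclusion

For two continuous class distributions, the accuracy of the exhaustive search split is determined, up to absolute constants, by the sum (4). Its near terms account for the extreme-value, change-point and cube-root rates, and for irregular cases with no polynomial rate. Its remote terms account for distant competitors, reversed labels and end cuts. Because the constants are absolute, the distributions may change with the sample size.

The results concern a single split on one ordered variable, with equal priors and equal class sample sizes. The minimax statement also requires a signal bounded away from zero and a margin function below $\kappa\tau$. We have not tried to optimize the constants. With three or more classes a partial derivative of the criterion can vanish at the best split, so an extension would need a substitute for (6).
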